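# Multiobjective Problems in Which Every Point Is Properly Stationary and No Point Is Efficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier rules of Khanh and Tuan, based on Hadamard directional derivatives, are necessary with a weak inequality and, under calmness assumptions, sufficient with a strict one. We ask whether the whole space can lie in between. Consider unconstrained problems with $n$ variables, at least two objectives, and a closed convex pointed ordering cone with nonempty interior. Call such a problem spurious if the first-order rule holds everywhere with strictly positive multipliers, but no point is locally weakly efficient. We prove that spurious problems exist with continuous data if and only if $n\ge2$, with everywhere calm data if and only if $n\ge3$, and never with $C^1$ data. For $n\ge3$ the data can be Lipschitz and everywhere differentiable, with a Lagrangian that is flat to infinite order at every point.

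**Key Words.** Multiobjective optimization, weak efficiency, Hadamard directional derivatives, strictly positive multipliers, calmness, metric trees.

## 1. Introduction

A necessary optimality condition is useful to the extent that it rejects points. Khanh and Tuan (Ref. 1) obtained such conditions for nonsmooth vector problems from set-valued Hadamard directional derivatives, with no continuity assumption at first order. Related conditions are given for $C^{1,1}$ data in Ref. 2, for $\ell$-stable data in Ref. 3 and for arbitrary data in Ref. 4. Remark 4.2 of Ref. 1 points out that its necessary and sufficient conditions differ in the strictness of an inequality. This compares the conditions at one point. It does not say how many points can fall between them.

With one continuous objective, the undetected nonoptimal points cannot fill a ball: if the first-order test rejects no point of a ball, the objective is constant there. We ask whether a similar principle holds for the vector problem

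$$\text{(P)}\qquad \min f(x),\quad x\in\mathbb R^n.$$

Here $f:\mathbb R^n\to\mathbb R^m$, and $\mathbb R^m$ is ordered by a closed convex pointed cone $C$ with nonempty interior and positive polar cone $C^*$. *If every point passes the test, must some point be locally weakly efficient?* Multipliers on the boundary of $C^*$ allow easy counterexamples (Example 2.1), so we require strictly positive multipliers, as in Kuhn and Tucker's notion of properness (Ref. 5).

For $m\ge2$ we show that the answer depends only on $n$ and on the regularity of $f$.

| Data | A counterexample exists |
|---|---|
| arbitrary | for every $n\ge1$ |
| continuous | if and only if $n\ge2$ |
| calm at every point, or Lipschitz, or differentiable | if and only if $n\ge3$ |
| $C^1$ | for no $n$ |

The examples defeat much more than the first-order test. For $n\ge3$ we construct a Lipschitz, everywhere differentiable $f$ without local weakly efficient points, and a Lipschitz, nearly constant field of multipliers $c^*(x)\in\operatorname{int}C^*$, such that

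$$|\langle c^*(x),f(y)-f(x)\rangle|\le \exp(-\|y-x\|^{-2}),\qquad \forall x\ne y.$$

Thus no necessary condition that is unaffected by infinitely flat perturbations can reject any point.

We know of no earlier treatment of this question. Lipschitz functions with all points Clarke critical are well known (Ref. 6), and Ref. 7 gives differentiable functions with very large subdifferentials. These phenomena come from limits of gradients at nearby points, whereas ours concerns the derivative at the point itself and is impossible for a continuous scalar function. The closest constructions are Whitney's function (Ref. 8) and Kaufman's map of a cube onto a square with derivative of rank at most one (Ref. 9). Both are $C^1$, a class in which our phenomenon cannot occur. We borrow three tools: the tree factorization of Refs. 10–11, the averaging idea behind differentiable nowhere monotone functions (Refs. 7 and 12), and the familiar commutator loop of contact geometry.

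Section 2 contains definitions and auxiliary facts. Section 3 treats the cases in which efficient points must exist. The counterexamples are constructed in Section 4.

## 2. Preliminaries

Spaces carry Euclidean norms, and linear maps carry operator norms. The cone $C$ is always as in Section 1, and we fix $\bar c\in\operatorname{int}C^*$. Then $\langle\bar c,c\rangle>0$ for all $c\in C\setminus\{0\}$.

A point $x_0$ is a *local efficient point* if $f(x)-f(x_0)\notin -C\setminus\{0\}$ for all $x$ near $x_0$. It is a *local weakly efficient point* if the same holds with $-\operatorname{int}C$ in place of $-C\setminus\{0\}$. It is a *local firm efficient point of order* $\alpha>0$ if, for some $\kappa>0$, the distance from $f(x)-f(x_0)$ to $-C$ is at least $\kappa\|x-x_0\|^\alpha$ near $x_0$. The map $f$ is *calm* at $x_0$ if $\|f(x)-f(x_0)\|=O(\|x-x_0\|)$ as $x\to x_0$.

**Definition 2.1** See Ref. 1. The first and second-order Hadamard directional derivatives are the Painlevé–Kuratowski upper limits

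$$Df(x,u)=\limsup_{t\to0^+,\,v\to u}t^{-1}[f(x+tv)-f(x)],$$

$$D_2f(x,u)=\limsup_{t\to0^+,\,v\to u}2t^{-2}[f(x+tv)-f(x)-tf'(x)u].$$

The second is defined when the Fréchet derivative $f'(x)$ exists.

**Definition 2.2.** A point $x$ is *properly stationary* if

$$\forall u\in\mathbb R^n,\ \forall y\in Df(x,u),\ \exists c^*\in\operatorname{int}C^*:\quad\langle c^*,y\rangle\ge0.\tag{1}$$

Problem (P) is *spurious* if every point is properly stationary and none is a local weakly efficient point.

With $C^*\setminus\{0\}$ in place of $\operatorname{int}C^*$, (1) is the necessary condition in Theorem 3.1 of Ref. 1. As there, $u=0$ is included. By separation, (1) is equivalent to

$$Df(x,u)\cap(-C)\subseteq\{0\},\qquad\forall u\in\mathbb R^n.\tag{2}$$

At a point of differentiability it says that $f'(x)\mathbb R^n\cap C=\{0\}$.

**Example 2.1.** (a) Let $C=\{y\in\mathbb R^3:y_3\ge(y_1^2+y_2^2)^{1/2}\}$ and $f(t)=(\cos t,\sin t,t)$. The multiplier $(\sin t,-\cos t,1)\in\partial C^*$ annihilates $f'(t)$ and $f''(t)$. Yet $f(s)-f(t)\in-\operatorname{int}C$ whenever $s<t$. Definition 2.2 excludes this degeneracy.

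(b) Let $e\in\operatorname{int}C$. Let $j(t)$ be the reduced denominator of $t$ for rational $t$, and $0$ otherwise. For $f(x)=-j(x_1)e$ we have $Df(x,u)\subseteq\{0\}$, since the range is discrete. As $j$ is unbounded on every interval, (P) is spurious.

**Lemma 2.1.** Let $f$ be continuous and have no local efficient point in an open set $U$. Let $W$ be bounded and open, with $\operatorname{cl}W\subseteq U$. Then for every $x\in W$ there is $z\in\partial W$ with $f(z)\in f(x)-C$.

**Proof.** Minimize $\langle\bar c,f\rangle$ on the nonempty compact set $\{z\in\operatorname{cl}W:f(z)\in f(x)-C\}$. A minimizer in $W$ would be a local efficient point. □

A *metric tree* is a geodesic space in which any two distinct points are joined by a unique arc. The nearest-point projection onto a compact subtree is continuous, and it is locally constant outside that subtree.

**Lemma 2.2** See Ref. 11, Theorem 1.9. Let $S$ be a closed square and $f:S\to\mathbb R^m$ be Lipschitz, with $\operatorname{rank}f'\le1$ almost everywhere. Then $f=\phi\circ\pi$ for a metric tree $T$ and Lipschitz maps $\pi:S\to T$, $\phi:T\to\mathbb R^m$.

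The last lemma will let us flatten a map repeatedly while keeping the limit differentiable. Throughout, smooth means $C^\infty$.

**Lemma 2.3.** Let $Z\subset\mathbb R$ be a compact null set, $X\subseteq Z$ be finite and $0<\delta<1$. There is a smooth compactly supported $h:\mathbb R\to\mathbb R$ such that $|h|\le\delta$, $h=0$ on $X$, $-\delta\le h'\le1$ and

$$|h(t)-h(s)|\le(h'(s)+\delta)|t-s|,\qquad\forall s,t.\tag{3}$$

Moreover, $\{h'=1\}$ is a finite union of nondegenerate compact intervals and contains $Z$ in its interior.

**Proof.** We may assume $Z\neq\emptyset$. Fix an integer $k\ge4/\delta$. For each component $J$ of $\mathbb R\setminus X$, fix a smooth $w_J\ge0$ of integral $1$, compactly supported in $J\setminus Z$.

Choose successively smooth compactly supported $u_1,\dots,u_k:\mathbb R\to[0,1]$. Each $\{u_i=1\}$ is to be a finite union of nondegenerate intervals with $Z$ in its interior. We require that $u_1$ vanish on the supports of all $w_J$, that $\int u_1\le\delta$, and that $w_J\int u_1\le1/k$. For $i<k$ we require $u_i=1$ near $\operatorname{supp}u_{i+1}$ and

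$$k\int u_{i+1}\le\operatorname{dist}(\operatorname{supp}u_{i+1},\{u_i<1\}).$$

These choices are possible because $Z$ is compact and null. Put

$$u=\frac1k\sum_i u_i,\qquad w=\sum_J\Big(\int_Ju\Big)w_J,\qquad h(s)=\int_{-\infty}^s(u-w).$$

Then $0\le w\le1/k$, $\int_J(u-w)=0$ and $\{h'=1\}=\{u_k=1\}$. All assertions except (3) follow.

Fix $s\ne t$, and let $j\le ku(s)$ be the number of indices with $u_i(s)=1$. For $i\ge j+2$ we have $u_{i-1}(s)<1$, so the mean of $u_i$ between $s$ and $t$ is at most $1/k$. Hence the mean of $u$ is at most $u(s)+2/k$. The mean of $|h'|$ is therefore at most $u(s)+3/k\le h'(s)+4/k$. □

## 3. Existence of Efficient Points

**Theorem 3.1** (Smooth data, or one variable). Let every point of an open set $U\subseteq\mathbb R^n$ be properly stationary. Then local efficient points are dense in $U$ in each of the following cases:

(i) $f$ is $C^1$ on $U$;

(ii) $n=1$ and $f$ is continuous on $U$.

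**Proof.** It suffices to find one such point when $U$ is a ball.

(i) Choose $x_0\in U$ where $f'$ has maximal rank. By the rank theorem, $f$ maps a neighborhood of $x_0$ into a $C^1$ submanifold with tangent space $f'(x_0)\mathbb R^n$ at $f(x_0)$. Suppose $x_k\to x_0$ and $f(x_k)-f(x_0)\in-C\setminus\{0\}$. The normalized differences then accumulate at a unit vector of $f'(x_0)\mathbb R^n\cap(-C)$, contradicting (2).

(ii) Suppose there is no local efficient point. Then $\varphi=\langle\bar c,f\rangle$ has no local minimizer, so

$$\varphi(t)>\min\{\varphi(s),\varphi(t')\}\quad\text{whenever }s<t<t'.$$

After a reflection, assume $\varphi(s_0)<\varphi(t_0)$ for some $s_0<t_0$. Applying the inequality twice gives $\varphi(s)<\varphi(t)<\varphi(s_0)$ for $s<t<s_0$ in $U$. Lemma 2.1 on $(s,s_0)$ then yields $f(s)-f(t)\in-C$.

Fix $s_1<s_2<s_0$ in $U$. For small $\kappa>0$, the maximum of $\varphi(s)-\kappa s$ on $[s_1,s_2]$ is attained at some $t>s_1$. As $s\uparrow t$, the number $\tau=\varphi(t)-\varphi(s)\ge\kappa(t-s)$ tends to $0^+$. Thus $(s-t)/\tau$ stays bounded, while $(f(s)-f(t))/\tau$ stays in the compact set $\{y\in-C:\langle\bar c,y\rangle=-1\}$. A convergent subsequence contradicts (2). □

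**Theorem 3.2** (Two variables). Let $f$ be calm at every point of an open set $U\subseteq\mathbb R^2$. If almost every point of $U$ is properly stationary, then local efficient points are dense in $U$.

**Proof.** Suppose not, and shrink $U$ so that it contains none. The sets

$$\{x\in U:\|f(y)-f(x)\|\le j\|y-x\|\ \text{ for all }y\in U\text{ with }\|y-x\|<1/j\}$$

are relatively closed and cover $U$. By Baire's theorem, $f$ is Lipschitz on some closed square $S\subset U$. For almost every $x\in S$,

$$f'(x)\text{ exists and }f'(x)\mathbb R^2\cap C=\{0\}.\tag{4}$$

If $f'(x)$ were injective at such a point, that point would be locally efficient. So Lemma 2.2 applies, and $f=\phi\circ\pi$ on $S$ with $\pi:S\to T$.

Since $f$ is nowhere locally constant, we can choose two nearby interior points of $S$ with different values. On all circles about their midpoint with radius close to half their distance, $f$ is nonconstant. Fubini's theorem therefore gives a closed disc $B\subset S$ such that $f$ is nonconstant on $\partial B$ and (4) holds almost everywhere on $\partial B$.

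Let $N$ be the set of points of $\partial B$ where the tangential derivative of $f$ does not exist or belongs to $C\cup(-C)$. This derivative is zero almost everywhere on $N$. By the area formula, $f(N)$ has length zero.

The set $T_0=\pi(\partial B)$ is a compact subtree. Take $x_1,x_2\in\partial B$ with $f(x_1)\ne f(x_2)$. The arc from $\pi(x_1)$ to $\pi(x_2)$ lies in both $T_0$ and $\pi([x_1,x_2])$, and its image under $\phi$ has positive length. Hence there is $x_0\in\operatorname{int}B$ with

$$\pi(x_0)\in T_0,\qquad f(x_0)\notin f(N).\tag{5}$$

Let $R:T\to T_0$ be the nearest-point projection. We claim that

$$\phi(R\pi(y))\in f(y)-C,\qquad\forall y\in B.\tag{6}$$

This is clear if $\pi(y)\in T_0$. Otherwise, let $W$ be the component containing $y$ of the open set $\{x\in B:\pi(x)\notin T_0\}\subseteq\operatorname{int}B$. The map $R\pi$ is constant on $\operatorname{cl}W$ and equals $\pi$ on $\partial W$. Thus $f=\phi(R\pi(y))$ on $\partial W$, and Lemma 2.1 gives (6).

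Now take $y_k\to x_0$ with $f(y_k)-f(x_0)\in-C\setminus\{0\}$. Choose $z_k\in\partial B$ with $\pi(z_k)=R\pi(y_k)$. By (5), (6) and pointedness,

$$f(z_k)\to f(x_0),\qquad f(z_k)-f(x_0)\in-C\setminus\{0\}.$$

Along a subsequence, $z_k\to z$, where $f(z)=f(x_0)$ and $z_k\ne z$. If the tangential derivative at $z$ exists, it lies in $C\cup(-C)$. So $z\in N$, contradicting (5). □

## 4. Spurious Problems

Fix a continuous nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Until Theorem 4.1, let $n\in\{2,3\}$ and let $Q$ be the closed unit ball of $\mathbb R^n$.

We construct a map $F=(a,b,\mu):Q\to\mathbb R^3$. The functions $a,b$ will give the objectives, and $\mu$ the multiplier. Each step improves on all values taken in one small ball, by placing slightly better copies of them just outside it. The copies lie in thin tubes. These must run to $\partial Q$, since a bounded pocket of better values would trap an efficient point. In three dimensions there is room to pack the tubes with almost no increase in the Lipschitz constant.

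The *admissible lines* through $p=(a,b,\mu)$ are those with directions $(1,\mu,0)$ and $(0,0,1)$. Translations along $e_2=(0,1,0)$ preserve this family. For $\tilde p=(\tilde a,\tilde b,\tilde\mu)$, put

$$\Delta(p,\tilde p)=\tilde b-b-\mu(\tilde a-a),\qquad \tilde p\prec p\iff b-\tilde b>|a-\tilde a|.$$

Note that $\Delta(p,\tilde p)=0$ if $p$ and $\tilde p$ lie on one admissible line.

**Definition 4.1.** A smooth map $F:Q\to\mathbb R^3$ is *admissible* if:

(A1) for some $r>0$, it maps each subset of $Q$ of diameter at most $r$ into an admissible line;

(A2) $|\Delta(F(x),F(y))|<\omega(\|y-x\|)$ for all $x\ne y$;

(A3) every connected component of every nonempty fiber $F^{-1}(p)$ meets $\partial Q$.

We shall repeatedly use the following stability property.

(S) *If a continuous $F$ satisfies (A2), and maps $G_\nu\to F$ uniformly satisfy (A1) with a common $r$, then $G_\nu$ satisfies (A2) for large $\nu$.*

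Indeed, $\Delta(G_\nu(x),G_\nu(y))=0$ for $\|x-y\|\le r$, and the pairs with $\|x-y\|\ge r$ form a compact set.

To measure perturbations, put $[H]_x=\sup_{y\ne x}\|H(y)-H(x)\|/\|y-x\|$. For smooth $F,G$ and $H=G-F$, define

$$\operatorname{cost}(F,G)=\|H\|_\infty+\begin{cases}\displaystyle\sup_x\big(\|G'(x)\|+[H]_x-\|F'(x)\|\big),&n=3,\\[2mm] \displaystyle\sup_{x\ne y}\frac{\|H(y)-H(x)\|}{\|y-x\|\log(8/\|y-x\|)},&n=2.\end{cases}$$

The cost satisfies the triangle inequality and lies between $\|H\|_\infty$ and $\|H\|_\infty+2\|H'\|_\infty$. For $n=2$, it tends to zero whenever $\|H\|_\infty\to0$ with $\|H'\|_\infty$ bounded.

**Lemma 4.1** (Flattening). Let $F$ be admissible, $G_\nu$ be smooth, $r,\Lambda,\delta>0$ and $\epsilon_\nu\to0^+$. Suppose that, for each $\nu$ and $x\in Q$, on $Q\cap B(x,r)$ we can write

$$F=p+\psi v,\qquad G_\nu=F-\zeta\,h(\psi)\,v.$$

Here $p+\mathbb Rv$ is an admissible line, $\|v\|=1$, and $\psi,\zeta,h$ are smooth scalar functions with $0\le\zeta\le1$, $\|\zeta'\|\le\Lambda$, $|h|\le\epsilon_\nu$, $h'\le1$ and (3). These data may depend on $x$ and $\nu$. Then $G_\nu$ satisfies (A1) and (A2) for large $\nu$, and

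$$\limsup_\nu\operatorname{cost}(F,G_\nu)\le\delta\|F'\|_\infty.$$

**Proof.** The representation gives (A1) with a common radius, so (S) gives (A2). Differentiation yields

$$\|G_\nu'(x)\|\le\big(1-\zeta(x)h'(\psi(x))\big)\|F'(x)\|+\Lambda\epsilon_\nu.$$

For $\|y-x\|\le\sqrt{\epsilon_\nu}<r$, (3) gives

$$|\zeta(y)h(\psi(y))-\zeta(x)h(\psi(x))|\le\zeta(x)\big(h'(\psi(x))+\delta\big)\|F(y)-F(x)\|+\Lambda\epsilon_\nu\|y-x\|.$$

For all other $y$, the difference quotient of $G_\nu-F$ is at most $2\sqrt{\epsilon_\nu}$. Since $F'$ is uniformly continuous and $0\le h'+\delta\le1+\delta$,

$$[G_\nu-F]_x\le\zeta(x)\big(h'(\psi(x))+\delta\big)\|F'(x)\|+o(1),$$

uniformly in $x$. For $n=3$, add this to the bound on $\|G'_\nu(x)\|$. For $n=2$, boundedness of the derivatives suffices. □

A *tube* in a $d$-dimensional manifold $N$ with boundary is a smooth embedding

$$\Phi:\{(w,z)\in\mathbb R^{d-1}\times\mathbb R:\|w\|\le1,\ |z|\le1\}\to N,\qquad\Phi^{-1}(\partial N)=\{z=1\}.$$

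We use the same word for its image. Its *waist* is $\Phi(\{z=0\})$. A tube *fits* a pair $(E,E')$ if it misses $E$ and its waist lies in $E'$.

**Lemma 4.2.** Let $N$ be connected with $\partial N\ne\emptyset$. Let $E$ be a nonempty closed subset of $N$ missing $\partial N$, and let $E'\supseteq E$ be open. Then some tube fits $(E,E')$. If $d\ge2$, there are arbitrarily many pairwise disjoint such tubes.

**Proof.** Take a component of $N\setminus E$ meeting $\partial N$. Its closure meets $E$, so it contains a point of $E'\setminus\partial N$. In this component, draw a smooth embedded arc through that point, meeting $\partial N$ only at one end and transversally. A sufficiently thin tubular neighborhood is the required tube. For $d\ge2$, restrict $w$ to small disjoint balls and rescale. □

Fix a smooth nonincreasing $\rho:[-1,1]\to[0,1]$ with $\rho(-1)=1$ and $\rho=0$ on $[0,1]$. Put $q(w,z)=\|w\|^2+\rho(z)$. Fix also smooth nonincreasing $\chi_1,\dots,\chi_5:\mathbb R\to[0,1]$ which, as the argument decreases, pass from $0$ to $1$ in this order on disjoint closed subintervals of $(0,1/2)$.

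Suppose that $F$ has the constant value $p=(a_0,b_0,\mu_0)$ on a tube $\Phi$ in $Q$. Let $v$ be a unit direction of an admissible line through $p$. For $\ell,\eta\ge0$, set

$$v_1=(0,0,\eta),\quad v_2=-\eta(1,\mu_0+\eta,0),\quad v_3=-v_1,\quad v_4=\eta(1,\mu_0,0),\quad v_5=\ell v.$$

The polygonal path from $p$ with these steps runs along admissible lines, and $v_1+\dots+v_4=-\eta^2e_2$. The *graft* with parameters $\ell,\eta$ is the map

$$G=p+\sum_{j=1}^5\chi_j(q\circ\Phi^{-1})\,v_j\ \text{ on the tube},\qquad G=F\ \text{ elsewhere}.$$

**Lemma 4.3** (Grafting). Let $F$ be smooth and satisfy (A1) and (A3).

(i) The graft $G$ is smooth, satisfies (A3), and satisfies (A1) with $r$ independent of $\ell,\eta$.

(ii) On the waist, $G$ takes all values $p-\eta^2e_2+sv$ with $0\le s\le\ell$.

(iii) $G$ depends continuously on $\eta$ in the $C^1$ norm. For $\eta=0$ and an absolute constant $c_0$,

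$$\|G-F\|_\infty\le\ell,\qquad\|G'-F'\|_\infty\le c_0\ell\|(\Phi^{-1})'\|_\infty.$$

**Proof.** The set $\Phi(\{q<1\})$ is open in $Q$, and $G=F$ outside its compact subset $\Phi(\{q\le1/2\})$. Locally, at most one $\chi_j$ varies. On the waist, $q$ takes every value in $[0,1]$. These facts and the formula for $G$ give everything except (A3).

A point $(w,z)$ with $q=c\le3/4$ is joined to $\{z=1\}$ within $\{q=c\}$ by the path $t\mapsto(\sqrt{c-\rho(t)}\,\hat w,t)$, $z\le t\le1$. Here $\hat w$ is a unit vector with $w=\|w\|\hat w$. This proves (A3) at the points of $\Phi(\{q\le3/4\})$.

Let $x\notin O:=\Phi(\{q<3/4\})$, and let $Y$ be the component through $x$ of a fiber of $F$. If $Y$ misses $O$, then $G=F$ on $Y$ and we are done. Otherwise, by the boundary bumping theorem (Ref. 13, Chapter V), the component of $Y\setminus O$ through $x$ meets $\operatorname{cl}O$. The map $G$ is constant on this component, and one of the paths above continues it to $\partial Q$. □

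Now fix a closed ball $A\subset\operatorname{int}Q$ and an open set $A'$ with $A\subset A'\subseteq\operatorname{int}Q$. A *slab* of $F$ is a smooth embedding $\Psi:I\times\Sigma\to Q$ such that

$$F(\Psi(s,\sigma))=p+sv,\qquad\Psi^{-1}(\partial Q)=I\times\partial\Sigma,\qquad\Psi^{-1}(A)=I\times E,\quad E\ne\emptyset.$$

Here $I$ is a nondegenerate compact interval, $\Sigma$ is a compact connected $(n-1)$-manifold with boundary, and $p+\mathbb Rv$ is an admissible line with $\|v\|=1$.

The *open slab* $\Psi(\operatorname{int}I\times\Sigma)$ is open in $Q$. Each of its leaves $\Psi(\{s\}\times\Sigma)$ is therefore open and closed in its fiber, hence a component of that fiber. In particular, (A3) implies $\partial\Sigma\ne\emptyset$.

**Lemma 4.4.** Let $F$ be admissible, $\Psi$ be a slab of $F$, $I_0\subset\operatorname{int}I$ be a compact interval and $\epsilon>0$. There are $\eta>0$ and an admissible $G$ with $\operatorname{cost}(F,G)<\epsilon$ such that $G=F$ on $A$ and outside the slab, and

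$$p-\eta^2e_2+I_0v\subseteq G\big(A'\cap\Psi(I\times\Sigma)\big).$$

**Proof.** Choose $\delta\in(0,1)$ with $(2+2c_0)\delta\|F'\|_\infty<\epsilon$. Apply Lemma 2.3 with $Z=X=\{0\}$, and replace $h(s)$ by $h(\lambda s)/\lambda$ for a small $\lambda>0$. Then $h(s)=s$ on $[-1,1]$, while (3) and $-\delta\le h'\le1$ still hold. Take $R\ge1$ with $|h|\le R$ and $\operatorname{supp}h\subseteq[-R,R]$. Choose $W>0$ and an integer $M$ with

$$M\ge2RW(1+1/\delta).\tag{7}$$

For $n=3$, take $W=1/\delta$ and $M$ large. For $n=2$, take $M=1$ and $W$ small.

The set $E'=\{\sigma:\Psi(I\times\{\sigma\})\subseteq A'\}$ is an open neighborhood of $E$. Lemma 4.2 gives disjoint tubes $\phi_0,\dots,\phi_{M-1}$ in $\Sigma$ fitting $(E,E')$. Take smooth $\zeta_k:\Sigma\to[0,1]$, equal to $1$ on $\phi_k$, with disjoint supports missing $E$.

For small $\ell>0$ put $d=W\ell$. Let $i$ run over the integers for which $[i\ell,(i+1)\ell]$ meets $I_0$, and set

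$$h_k(s)=\sum_{i\equiv k\ (\mathrm{mod}\ M)}d\,h\Big(\frac{s-i\ell}{d}\Big),\qquad\tau(s,\sigma)=s-\sum_k\zeta_k(\sigma)h_k(s).$$

All $h_k$ are supported in a fixed compact subinterval of $\operatorname{int}I$. By (7), the intervals $[i\ell-Rd,i\ell+Rd]$ with $i\equiv k$ are at mutual distance at least $2Rd/\delta$. Hence $|h_k|\le Rd$ and $-\delta\le h_k'\le1$.

Each $h_k$ satisfies (3) with $2\delta$. Indeed, if the interval between $s$ and $t$ meets at most one of these intervals, we use (3) for $h$. Otherwise,

$$|h_k(t)-h_k(s)|\le2Rd\le\delta|t-s|\le(h_k'(s)+2\delta)|t-s|.$$

Define $F_\ell\circ\Psi=p+\tau v$, and $F_\ell=F$ outside the slab. A ball of sufficiently small fixed radius either misses the modified region, or lies in the open slab and involves at most one $\zeta_k$. So Lemma 4.1 applies as $\ell\to0$, with $2\delta$ in place of $\delta$.

Each $\tau(\cdot,\sigma)$ is a nondecreasing map of $I$ onto itself. Thus every nonempty level set of $\tau$ is compact and projects onto $\Sigma$ with connected fibers. It is therefore connected and meets $I\times\partial\Sigma$. Fiber components of $F$ through points outside the open slab never enter it. Hence $F_\ell$ satisfies (A3).

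The map $F_\ell$ equals $p+i\ell v$ on the tube

$$\Phi_i(w,z)=\Psi\big(i\ell+dw_1,\ \phi_k(w_2,z)\big),\qquad k\equiv i\pmod M,$$

where $w_2$ is omitted if $n=2$. These tubes are pairwise disjoint and fit $(A,A')$. Since the gradient of the coordinate $s$ has norm $\|F'\|$,

$$\|(\Phi_i^{-1})'\|_\infty\le\|F'\|_\infty/d+c_1,$$

with $c_1$ independent of $i$ and $\ell$. Graft on all these tubes with direction $v$ and parameters $\ell,\eta$, and call the result $G_{\ell,\eta}$. By Lemma 4.3, it satisfies (A1), (A3) and the required inclusion. Moreover,

$$\|G_{\ell,0}-F_\ell\|_\infty\le\ell,\qquad\|G_{\ell,0}'-F_\ell'\|_\infty\le c_0(\|F'\|_\infty/W+c_1\ell).$$

Thus $\limsup_{\ell\to0}\operatorname{cost}(F_\ell,G_{\ell,0})$ is at most $2c_0\delta\|F'\|_\infty$ for $n=3$, and is zero for $n=2$. In both cases $\operatorname{cost}(F,G_{\ell,0})<\epsilon$ for small $\ell$.

It remains to obtain (A2). The map $G_{\ell,0}$ sends the whole slab into $p+\mathbb Rv$, and equals $F$ outside a fixed compact subset of the open slab. So it satisfies (A1) with $r$ independent of $\ell$. By (S), it satisfies (A2) for small $\ell$. Fix such an $\ell$. By Lemma 4.3 and a second use of (S), $G=G_{\ell,\eta}$ has all the stated properties for small $\eta>0$. □

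**Proposition 4.1.** For every admissible $F$ and $\epsilon>0$, there is an admissible $G$ with $\operatorname{cost}(F,G)<\epsilon$ such that

$$\forall x\in A,\ \exists y\in A':\quad G(y)\prec G(x).\tag{8}$$

**Proof.** We make finitely many changes, each of arbitrarily small cost.

*Step 1: reduction to finitely many exceptional values.* By (A1) and compactness, there are finitely many distinct admissible lines $L_i$ such that $F$ maps a neighborhood of each point into one of them. Let $\Gamma$ be their union and $X$ the finite set of their intersection points. Let $Z$ consist of $X$ and the values of $F$ at the points where the derivative of $F$, of $F|_{\partial Q}$, or of $F|_{\partial A}$ vanishes. This set is compact and, by Sard's theorem, has length zero.

Parametrize $L_i$ by arclength and apply Lemma 2.3 to $Z\cap L_i$ and $X\cap L_i$, obtaining $h_i$. The maps $s\mapsto s-h_i(s)$ fix $X$, so together they define a map $\theta:\Gamma\to\Gamma$. The map $F_1=\theta\circ F$ is smooth and inherits (A3). By Lemma 4.1 with $\zeta=1$, it is admissible and has arbitrarily small cost when the $\delta$ of Lemma 2.3 is small.

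Let $P\subset\Gamma$ be the union of the sets $\{h_i'=1\}$. Then $\theta(P)$ is finite and contains $X$, and $\theta$ maps $\Gamma\setminus P$ diffeomorphically onto $\Gamma\setminus\theta(P)$. Hence all values in $\Gamma\setminus\theta(P)$ are regular for $F_1$, $F_1|_{\partial Q}$ and $F_1|_{\partial A}$, regarded locally as maps into a line.

*Step 2: the exceptional values.* Let $p\in V:=\theta(P)\cap F_1(A)$, and let $J$ be the interior of $\theta^{-1}(p)$ in $\Gamma$. We claim that $F(A)$ meets $J$. Take $x\in A$ with $F(x)\in\theta^{-1}(p)$. If $F(x)\notin J$, it is an endpoint of a nondegenerate segment of $\theta^{-1}(p)$ and is not in $Z$. Then $F(A)$ is a neighborhood of $F(x)$ in $\Gamma$, and the claim follows.

By (A3), some component $N$ of the relatively open set $F^{-1}(J)$ meets both $A$ and $\partial Q$. Lemma 4.2, applied in $N$, gives a tube fitting $(A,A')$ on which $F_1=p$. The tubes for different $p\in V$ are disjoint.

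Graft on them with $\ell=0$ and a small $\eta>0$. By Lemma 4.3 and (S), the resulting $F_2$ is admissible and has small cost. It equals $F_1$ on $A$ and takes the values $p-\eta^2e_2$, $p\in V$, on the waists. The set

$$\Omega=\{\tilde p:\ p-\eta^2e_2\prec\tilde p\text{ for some }p\in V\}$$

is an open neighborhood of $V$.

*Step 3: the remaining values.* The set $F_1(A)\setminus\Omega$ is a compact subset of $\Gamma\setminus\theta(P)$. In each component of $\Gamma\setminus\theta(P)$ that it meets, cover its part by a compact segment $p+I_0v$. Enlarge this segment within the component to $p+Iv$, with $I_0\subset\operatorname{int}I$.

By regularity and a partition of unity, there is a smooth vector field $\xi$ near $F_1^{-1}(p+Iv)$ which is tangent to $\partial Q$ and $\partial A$ and satisfies $F_1'\xi=v$. As in Ehresmann's theorem, its flow identifies this compact set with the product of $I$ and one fiber, respecting $A$ and $\partial Q$. A component meeting $A$ is thus a slab. Choose one for each segment.

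These slabs are pairwise disjoint and miss the tubes of Step 2, because their images under $F_1$ are pairwise disjoint and miss $V$. So they are slabs of $F_2$, and we can apply Lemma 4.4 to them in turn without disturbing earlier tubes or slabs. The resulting $G$ equals $F_1$ on $A$. If $x\in A$ and $G(x)\in\Omega$, Step 2 supplies the point $y$ in (8). Otherwise Lemma 4.4 supplies $y\in A'$ such that $G(x)-G(y)$ is a positive multiple of $e_2$. □

**Theorem 4.1** (Flat Lagrangians without efficient points). Let $m,n\ge2$, $\bar c\in\operatorname{int}C^*$ and $\epsilon>0$. Let $\omega:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing. There are maps $f:\mathbb R^n\to\mathbb R^m$ and $c^*:\mathbb R^n\to\operatorname{int}C^*$ such that:

(i) (P) has no local weakly efficient point;

(ii) $\|c^*(x)-\bar c\|\le\epsilon$ for all $x$, and

$$|\langle c^*(x),f(y)-f(x)\rangle|\le\omega(\|y-x\|),\qquad\forall x\ne y;\tag{9}$$

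(iii) if $n\ge3$, then $f$ and $c^*$ are Lipschitz and everywhere Fréchet differentiable;

(iv) if $n=2$, they are Hölder continuous with every exponent in $(0,1)$.

**Proof.** Let $Q$ have dimension $\min\{n,3\}$. Enumerate the pairs $A_j\subset A_j'\subseteq\operatorname{int}Q$ of concentric balls, closed and open respectively, with rational centers and radii. Start with the admissible map $F_0(x)=(x_1,0,0)$. Obtain $F_j$ from $F_{j-1}$ by Proposition 4.1 for $(A_j,A_j')$.

Since $A_j$ is compact, (8) survives all sufficiently small uniform perturbations of $F_j$. We can therefore make the costs decrease so fast that their sum is at most any prescribed $\epsilon_0>0$ and the uniform limit $F=(a,b,\mu)$ satisfies (8) for every pair. Then $|\mu|\le\epsilon_0$, and (A2) holds for $F$ with a weak inequality.

In dimension two, summing the costs shows that $F$ has modulus of continuity $O(t\log(8/t))$. In dimension three, they telescope:

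$$\|F_J'(x)\|+\sum_{j=1}^J[F_j-F_{j-1}]_x\le1+\epsilon_0,\qquad\forall x\in Q,\ \forall J.\tag{10}$$

So $F$ is $(1+\epsilon_0)$-Lipschitz. At every $x\in\operatorname{int}Q$, (10) also shows that $F_J'(x)$ converges to a linear map $L$ and that $[F-F_J]_x\to0$. Consequently,

$$\limsup_{y\to x}\frac{\|F(y)-F(x)-L(y-x)\|}{\|y-x\|}\le[F-F_J]_x+\|F_J'(x)-L\|\to0.$$

Thus $F$ is differentiable at $x$.

Let $\Theta:\mathbb R^n\to\operatorname{int}Q$ be the projection onto the first $\min\{n,3\}$ coordinates, followed by $x\mapsto x/\sqrt{1+\|x\|^2}$. It is smooth, open and $1$-Lipschitz. Choose $e\in\operatorname{int}C$ with $\langle\bar c,e\rangle=1$. Since $m\ge2$, there is $\bar v\ne0$ with $\langle\bar c,\bar v\rangle=0$ and $e\pm\bar v\in C$. Take $v^*$ with $\langle v^*,\bar v\rangle=1$ and $\langle v^*,e\rangle=0$. Define

$$f(x)=a(\Theta x)\bar v+b(\Theta x)e,\qquad c^*(x)=\bar c-\mu(\Theta x)v^*.$$

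Then (iii) and (iv) hold. For small $\epsilon_0$, the values of $c^*$ lie in $\operatorname{int}C^*$ and within $\epsilon$ of $\bar c$. Also

$$\langle c^*(x),f(y)-f(x)\rangle=\Delta(F(\Theta x),F(\Theta y)),$$

which gives (9).

Finally, let $U$ be a neighborhood of any $x$. For some $j$ we have $\Theta x\in A_j\subset A_j'\subseteq\Theta(U)$. By (8), there is $y\in U$ with $f(x)-f(y)=\alpha\bar v+\beta e$ and $\beta>|\alpha|$. This vector lies in $\operatorname{int}C$, proving (i). □

**Corollary 4.1.** Take $\omega(t)=\exp(-t^{-2})$ in Theorem 4.1. At every $x_0\in\mathbb R^n$ the following hold.

(i) $\langle c^*(x_0),y\rangle=0$ for all $u$ and all $y\in Df(x_0,u)$. In particular, (P) is spurious.

(ii) If $n\ge3$, then $c^*(x_0)\circ f'(x_0)=0$, and $\langle c^*(x_0),y\rangle=0$ for all $u$ and all $y\in D_2f(x_0,u)$.

(iii) There is a smooth $\varphi:\mathbb R^n\to\mathbb R^m$, vanishing at $x_0$ with all its derivatives, such that $x_0$ is the unique global minimizer of $\langle c^*(x_0),f+\varphi\rangle$. Hence $x_0$ is efficient for $f+\varphi$.

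(iv) For all $\alpha,\kappa>0$ and $e\in\operatorname{int}C$, $x_0$ is a local firm efficient point of order $\alpha$ for $f+\kappa\|\cdot-x_0\|^\alpha e$.

**Proof.** Parts (i) and (ii) follow from (9), since $\omega(t)=o(t^2)$. For (iii), take $\varphi=2\omega(\|\cdot-x_0\|)e$, extended by zero at $x_0$, where $\langle c^*(x_0),e\rangle=1$. For (iv), use (9), $\omega(t)=o(t^\alpha)$ and the inequality $\operatorname{dist}(y,-C)\ge\langle c^*(x_0),y\rangle/\|c^*(x_0)\|$. □

**Corollary 4.2** (Sharp dimensions). Let $m\ge2$. A spurious problem with continuous data exists if and only if $n\ge2$. One with everywhere calm data exists if and only if $n\ge3$, and the same holds for Lipschitz data and for differentiable data. None has $C^1$ data.

**Proof.** Combine Theorem 4.1 and Corollary 4.1(i) with Theorems 3.1 and 3.2. Lipschitz maps and differentiable maps are calm, calm maps are continuous, and local efficient points are local weakly efficient points. □

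**Example 4.1.** The phenomenon also occurs with one objective and one constraint. Apply Theorem 4.1 with $n=3$, $C=\mathbb R^2_+$, $\bar c=(1,1)$ and $\omega(t)=\exp(-t^{-2})$, and put $\lambda=c_2^*/c_1^*$. We obtain differentiable Lipschitz functions $f_1,f_2,\lambda$ on $\mathbb R^3$, with $\lambda$ uniformly as close to $1$ as we wish, such that

$$\nabla f_1(x)+\lambda(x)\nabla f_2(x)=0,\qquad\forall x\in\mathbb R^3.$$

Every $x_0$ is a Karush–Kuhn–Tucker point, with strict complementarity, of

$$\min f_1(x),\quad\text{s.t. }f_2(x)\le z,$$

for $z=f_2(x_0)$. Nevertheless, this problem has no local solution for any $z\in\mathbb R$.

**Remark 4.1.** (i) Stationarity here does not come merely from vanishing derivatives. In the three-dimensional construction, $|a-x_1|\le\epsilon_0$ and $\partial a/\partial x_1\le1+\epsilon_0$. Integration along chords of $Q$ shows that $\partial a/\partial x_1\ge1/2$ outside a set of measure $O(\epsilon_0)$.

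(ii) By Corollary 4.1(iv), every point of our examples becomes firmly efficient of order $\alpha$ after a perturbation of that order with an arbitrarily small coefficient. In this sense the gap discussed in Remark 4.2 of Ref. 1 is as narrow as possible at each point. It nevertheless contains the whole space, and no point of it is a solution.

## References

1. KHANH, P. Q., and TUAN, N. D., *Optimality Conditions for Nonsmooth Multiobjective Optimization Using Hadamard Directional Derivatives*, Journal of Optimization Theory and Applications, Vol. 133, pp. 341–357, 2007.

2. GINCHEV, I., GUERRAGGIO, A., and ROCCA, M., *Second-Order Conditions in $C^{1,1}$ Constrained Vector Optimization*, Mathematical Programming, Vol. 104, pp. 389–405, 2005.

3. BEDNAŘÍK, D., and PASTOR, K., *Decrease of $C^{1,1}$ Property in Vector Optimization*, RAIRO Operations Research, Vol. 43, pp. 359–372, 2009.

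4. IVANOV, V. I., *Second-Order Optimality Conditions in Cone-Constrained Vector Optimization with Arbitrary Nondifferentiable Functions*, arXiv:1411.4382, 2014.

5. KUHN, H. W., and TUCKER, A. W., *Nonlinear Programming*, Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability, University of California Press, Berkeley, California, pp. 481–492, 1951.

6. BORWEIN, J. M., and WANG, X., *Lipschitz Functions with Maximal Clarke Subdifferentials Are Generic*, Proceedings of the American Mathematical Society, Vol. 128, pp. 3221–3229, 2000.

7. DANIILIDIS, A., DEVILLE, R., and TAPIA-GARCÍA, S., *All Convex Bodies Are in the Subdifferential of Some Everywhere Differentiable Locally Lipschitz Function*, arXiv:2405.09206, 2024.

8. WHITNEY, H., *A Function Not Constant on a Connected Set of Critical Points*, Duke Mathematical Journal, Vol. 1, pp. 514–517, 1935.

9. KAUFMAN, R., *A Singular Map of a Cube onto a Square*, Journal of Differential Geometry, Vol. 14, pp. 593–594, 1979.

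10. WENGER, S., and YOUNG, R., *Lipschitz Homotopy Groups of the Heisenberg Groups*, Geometric and Functional Analysis, Vol. 24, pp. 387–402, 2014.

11. ESMAYLI, B., and HAJŁASZ, P., *Lipschitz Mappings, Metric Differentiability, and Factorization through Metric Trees*, Journal of the London Mathematical Society, Vol. 106, 2022; arXiv:2106.15763.

12. KATZNELSON, Y., and STROMBERG, K., *Everywhere Differentiable, Nowhere Monotone, Functions*, American Mathematical Monthly, Vol. 81, pp. 349–354, 1974.

13. NADLER, S. B., *Continuum Theory: An Introduction*, Marcel Dekker, New York, NY, 1992.
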